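# Causal Inference Despite Many Limited Confounders via Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounded Bayesian network is a directed acyclic graph (DAG) on observed variables, together with hidden variables that each point to several observed ones. When the hidden variables may have any range, the do-calculus decides which causal effects are identifiable, and in a heavily confounded network few are. We study what changes when every hidden variable has a known finite range. We allow any observed DAG, any number of pairwise confounders, and any number of mutually dependent "pervasive" confounders, such as the global confounder of a mixture model. For continuous observed variables we give a complete criterion. All interventional distributions are generically identifiable if and only if, for every edge $b\to a$ that carries a pairwise confounder, $b$ has a parent that is not a parent of $a$. The pervasive confounders are then recovered jointly with the observables. For large finite alphabets the criterion becomes a threshold on alphabet sizes.

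## 1. Introduction

The classical theory of causal identification places no limit on what a hidden variable can carry. In that setting the identifiable effects are completely understood (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2008), and the answer is often negative. A single chain of confounders between a variable and one of its children prevents identifying that variable's effect on the rest of the system.

Many confounders, such as a subpopulation or a laboratory batch, take only a few values. Gordon et al. (2023) showed that this can reverse the conclusion. If one $k$-valued confounder acts on every vertex of a large sparse DAG, then under a nondegeneracy condition the whole model is identifiable. They called attention to numerical conditions for identification, and left open the case of structure on both the hidden and the observed variables.

Their result raises a general question: which obstructions to causal inference survive when *all* confounders are finite? Recovering the confounders and adjusting for them cannot answer it, because a confounder with only two children cannot be recovered. We show that in a broad class of models exactly one obstruction survives, and that it can be read off from the parents of two adjacent vertices.

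### 1.1 Problem Statement

Let $\mathcal G$ be a DAG on observed vertices $V=\{1,\dots,n\}$, numbered in topological order. The *family* of $v$ is $S_v=\mathrm{pa}(v)\cup\{v\}$. A vertex $v\ne a$ is *nested in* $a$ if $S_v\subset S_a$. A vertex is *maximal* if it is nested in no other.

Each confounder $u$ has $k_u\ge2$ states and at least two observed children. Let $H_v$ be the set of confounders pointing to $v$, and put $K=\max_v\prod_{u\in H_v}k_u$. A *model* consists of weights $w$ on the hidden states and a conditional table $f_v$ for each vertex. Its observed distribution is
$$P(x)=\sum_h w(h)\prod_{v\in V}f_v(x_v\mid x_{\mathrm{pa}(v)},h_{H_v}).$$
Deleting the factors with $v\in I$ gives $P(x_{V\setminus I}\mid \mathrm{do}(x_I))$.

A *rival* is any model with the same graph, the same state spaces and the same $P$. A quantity is *identified* if every rival gives it the same value. Rivals may be degenerate and may leave hidden states unused.

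**Assumptions.**

1. *The graph and the cardinalities $k_u$ are known.* No sparsity is assumed.

2. *Every confounder is designated local or pervasive.* A **local** confounder is independent of all other confounders. A **pervasive** confounder $u$ has a set $M(u)$ of maximal children such that
   - $|M(u)|\ge3$;
   - no other confounder points to every vertex of $M(u)$;
   - no observed variable lies in the family of every vertex of $M(u)$.

   The pervasive confounders follow a Bayesian network on a known DAG of their own. That DAG may be complete, which leaves their joint law unrestricted. We write $\omega$ for the free parameters of $w$, and $p$ for their number.

3. *The observed variables are continuous or have large alphabets.* In the continuous case $x_v\in[0,1]$, and all tables are continuous conditional densities. In the finite case $x_v$ takes $q_v>q_0$ values, where $q_0=3K^8+2nK^2+2p$.

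4. *The true model is positive and generic.* In the finite case, generic means that the free parameters are algebraically independent over $\mathbb Q$, which excludes a null set. In the continuous case, $\omega$ is algebraically independent and the tables lie in a residual set for the supremum norm, specified in Appendix B.

For example, suppose $\mathcal G$ has maximum degree $\Delta\ge1$ and $n>(\Delta+1)^2$. Then there are more than $\Delta+1$ maximal vertices, and each variable lies in at most $\Delta+1$ families. So a global confounder is pervasive, whatever pairwise confounders are added.

**Definition (Bow, instrument).** A *bow* is an edge $b\to a$ whose endpoints are children of one local confounder. Its *instruments* are the vertices of $Z=\mathrm{pa}(b)\setminus\mathrm{pa}(a)$. In the finite case its *ratio* is $\left(\prod_{z\in Z}q_z\right)/q_b$.

This is much weaker than the usual notion of an instrumental variable. An instrument here may be confounded with $a$, and may affect $a$ along other directed paths.

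### 1.2 Summary of contributions

**Theorem 1.** *Suppose the observed variables are continuous and every local confounder has two children. Then all interventional distributions of a generic model are identified if and only if every bow has an instrument. In that case, the joint law of the observed variables and the pervasive confounders is also identified, up to relabeling the states of each confounder.*

Consider a path $1\to2\to\dots\to n$ with $n\ge4$. Add a global confounder, and give every pair of vertices except $\{1,2\}$ a confounder of its own. The do-calculus identifies the effect of no vertex on its child. By Theorem 1 every effect is identified, since $i-1$ is an instrument for $i\to i+1$. Adding a confounder to the one remaining pair destroys this conclusion.

**Theorem 2.** *Suppose the alphabets are finite and the model is generic.*

1. *If every bow has ratio at least $K$, then all interventional distributions are identified. So is the joint law of the observed variables and the pervasive confounders, up to relabeling.*
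2. *If a bow $b\to a$ has ratio at most $1/K$, and some confounder has only $a$ and $b$ as children, then $P(x_a\mid\mathrm{do}(x_{\mathrm{pa}(a)}))$ is not identified.*

The positive halves of both theorems hold for local confounders with any number of children. When all alphabets have the same size, two instruments per bow suffice.

**Corollary 3.** *Under the hypothesis of Theorem 2(1), each interventional probability equals a rational function of $P$. The formula holds for every model at which its denominator is nonzero, and this includes all generic models.*

The proof extends the *alignment* step of Gordon et al. (2023). There, separate views of the confounder must be matched up to a permutation of its states. Here a view is determined only up to an invertible matrix, which may vary with the parent values. We show that when two vertices see the same confounder, this matrix can depend only on variables common to their two families. Such a dependence is harmless unless one vertex is a parent of the other, and then an instrument removes it.

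**Organization.** Section 2 states the alignment lemma. Section 3 treats local confounders, and Section 4 treats pervasive ones and completes the positive results. Section 5 proves the negative results. Appendix A proves the alignment lemma, and Appendix B establishes the properties of generic models.

### 1.3 Background

Generic identification of finite hidden variables through the theorem of Kruskal (1977) was developed by Allman et al. (2009). Allman et al. (2015) analyzed the binary networks with up to four observed variables and one global confounder, and asked for simple graphical rules in general. For one global confounder, Gordon et al. (2023, 2024) give identification algorithms, Mazaheri et al. (2026) recover the graph, and Saha et al. (2026) estimate effects from three proxies or three treatments.

Kivva et al. (2021) and Zhang et al. (2026) recover several dependent discrete hidden variables in measurement models, where the observed variables do not cause one another. Our second condition on pervasive confounders is a version of their subset condition.

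Proxy methods (Kuroki and Pearl, 2014; Miao et al., 2018) identify effects without recovering the confounder. The proximal ID algorithm (Shpitser et al., 2023) combines them with the do-calculus. These are sufficient conditions, and they need proxies satisfying conditional independence requirements. To our knowledge, Theorem 1 is the first necessary and sufficient condition that covers arbitrary observed DAGs with arbitrarily many finite confounders.

**Other related work.** Brito and Pearl (2002) showed that linear models without bows are generically identifiable. Our use of instruments is a completeness argument in the sense of Newey and Powell (2003).

With no directed edges and only pairwise confounders, our model is a tensor network. Proposition 7 then reduces to the uniqueness theorem for injective tensor networks. From its proof by Molnar et al. (2018) we borrow the idea of realizing one operation on a hidden variable at either of its endpoints. Comparing tangent spaces, as in Section 4, is standard in tensor identifiability (Chiantini and Ottaviani, 2012).

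### 1.4 Notation

For a set $J$ of confounders, $[J]$ is the set of their joint states. We write $f_v(x)$ for the vector $\big(f_v(x_v\mid x_{\mathrm{pa}(v)},h)\big)_{h\in[H_v]}$. Such vectors are functions of $h$ and are multiplied pointwise. The symbol $\mathbb E$ averages over $h$ with weights $w$, and $\mathbb E_D$ averages only over a set $D$ of local confounders.

Primes refer to a rival. The proofs allow a rival to have complex entries, provided its conditional tables sum to one. In the continuous case, sums over an observed variable are integrals.

For a set $\mathcal N$ of vertices, define a vector indexed by $[J]$:
$$N_{\mathcal N,J}(x)[i]=\sum_{h:\,h_J=i}w(h)\prod_{v\in\mathcal N}f_v(x)[h].$$
The *environment* of $a$ is $E_a=N_{V\setminus\{a\},H_a}$, so that $P=\langle f_a,E_a\rangle$. For $A\subseteq V$, a vertex $v$ is *$A$-fixed* if $S_v\subseteq A$.

The *test values* of a variable are all its values in the finite case, and its rational values in the continuous case. A *window* is a product set with $q_0$ test values for each variable. Generic models have the following property.

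**(G)** The table entries on any window are algebraically independent over $\mathbb Q(\omega)$.

This property persists when tables are averaged over some local confounders, or restricted to fixed states of some confounders.

In Sections 3 and 4 we assume that every bow has an instrument (continuous case) or has ratio at least $K$ (finite case). This has two consequences. The first is immediate, and Appendix B proves the second along with (G).

**(N)** No child of a local confounder is nested in another child of that confounder.

**(C)** Fix a bow $b\to a$ and test values for $\mathrm{pa}(a)\cap\mathrm{pa}(b)$. As the instruments range over test values, the arrays $\big(f_b(x)[h]\big)_{x_b,h}$ have dense affine span among the arrays that are continuous in $x_b$ and sum to one over $x_b$ for each $h$.

## 2. Aligning two tables

We will use two elementary facts repeatedly.

**Lemma 4 (Counting).** *Suppose the entries of finitely many tuples are jointly algebraically independent over a field $\mathbb F$. After $c$ numbers are adjoined to $\mathbb F$, all but at most $c$ of the tuples are still individually algebraically independent.*

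*Proof.* The total transcendence degree drops by at most $c$. Each tuple that becomes dependent lowers it by at least one. ∎

**Lemma 5 (Spanning).** *Suppose $|[J]|\le K$ and every $u\in J$ has a child in $\mathcal N$ that is not $A$-fixed. Take $K$ test points that agree on $A$ and pairwise differ in every other coordinate. Then the values of $N_{\mathcal N,J}$ at these points span $\mathbb C^{[J]}$.*

*Proof.* Index $|[J]|$ of the points by $[J]$. By (G) it suffices to find one substitution for the table entries that makes the determinant nonzero. A table that is not $A$-fixed uses different entries at different points. For each $u\in J$ choose a child with such a table, and at point $i$ let that table contain the factor $\mathbf 1[h_u=i_u]$. Let all other factors be $1$. The resulting matrix is diagonal with positive diagonal. ∎

The next lemma considers a modification of the table of $b$ that can be imitated by someone who sees only $x_A$ and $h_J$. It says that the modification uses only what the two have in common.

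**Lemma 6 (Alignment).** *Let $b\in\mathcal N$ and $B=S_b\not\subseteq A$. Call a vertex of $\mathcal N$ "loose" if it is neither $A$-fixed nor $B$-fixed. Let $J=F\sqcup\Xi\sqcup D$ with $|[J]|\le K$, and suppose that:*

- *each $u\in F$ lies outside $H_b$ and has a child in $\mathcal N$ that is not $A$-fixed;*
- *each $u\in\Xi$ has a loose child;*
- *each $u\in D$ is local, and $b$ is its only child in $\mathcal N$;*
- *each $u\in H_b\setminus J$ has a child in $\mathcal N$ that is not $B$-fixed.*

*Let $\varphi(x_B)$ be a vector indexed by $[H_b\setminus D]$. Suppose that for each $i\in[F]$ there are vectors $G_i(x_A)$ with*
$$\sum_{h:\,h_F=i}w(h)\,\varphi(x_B)[h]\prod_{v\in\mathcal N\setminus\{b\}}f_v(x)[h]=\big\langle G_i(x_A),N_{\mathcal N,J}(x)\big\rangle\tag{1}$$
*on a product set of test points that contains a window. Then on that set*
$$\varphi(x_B)=\mathbb E_D\big(\gamma(x_{A\cap B})\,f_b(x)\big)$$
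*for some vectors $\gamma(x_{A\cap B})$ indexed by $[J\cap H_b]$.*

Conditioning alone does not prove this. The set $A\cup B$ may contain every observed variable, and then nothing can be varied while both $G_i$ and $\varphi$ are held fixed. Appendix A uses Lemma 4 to turn (1) into an identity in indeterminates, and then solves that identity.

## 3. Removing local confounding

In this section all confounders are local. We compare the true model with a rival one vertex at a time.

### 3.1 Equivalent prefixes

For $v\le t$, let $H_v^t$ consist of the confounders of $v$ that have at least two children in $\{1,\dots,t\}$. Let $f^t_v$ be the average of $f_v$ over its other confounders. For vectors $g_v$ indexed by $[H_v^t]$, put
$$T_t(g_1,\dots,g_t)=\mathbb E\prod_{v\le t}g_v .$$
Then $P(x_1,\dots,x_t)=T_t\big(f^t_1(x),\dots,f^t_t(x)\big)$.

**Definition (Equivalence).** The two models are *equivalent at $t$* if there are invertible matrices $\Lambda_v=\Lambda_v(x_{\mathrm{pa}(v)})$, for $v\le t$, such that at every test point
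$$f'^{\,t}_v(x)=\Lambda_vf^t_v(x),\qquad T_t'(\Lambda_1g_1,\dots,\Lambda_tg_t)=T_t(g_1,\dots,g_t)\quad\text{for all }g_1,\dots,g_t.\tag{2}$$

The essential requirement is that $\Lambda_v$ does not depend on $x_v$. Summing the first equation over $x_v$ gives $\Lambda_v\mathbf 1=\mathbf 1$. (In the continuous case, first extend it to all $x_v$ by continuity.) Putting $\mathbf 1$ in all slots but one of the second equation then gives
$$\mathbb E'(\Lambda_vg)=\mathbb Eg.\tag{3}$$

**Proposition 7.** *Every rival is equivalent to the true model at every $t$.*

### 3.2 Adding a vertex

There is nothing to prove at $t=0$. Assume equivalence at $a-1$, with matrices $\Lambda_b$. Put $A=\mathrm{pa}(a)$ and $J=H^a_a$. In this subsection $f_v$ means $f_v^a$, $H_v$ means $H_v^a$, and $N=N_{\{1,\dots,a-1\},J}$.

**Step 1: the view from $a$.** Fix $x_A$. Regard
$$P(x_1,\dots,x_a)=\langle f_a(x),N(x)\rangle=\langle f'_a(x),N'(x)\rangle$$
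as a matrix with rows indexed by $x_a$. By (G), (N) and Lemma 5, its rank is $|[J]|$. Both factorizations therefore have the least possible inner dimension. Hence there is an invertible matrix $G(x_A)$ with
$$N'(x)=G(x_A)N(x),\qquad f_a'(x)=G(x_A)^{-\mathsf T}f_a(x).\tag{4}$$
In particular, the rival gives nonzero weight to every state of every confounder in $J$.

**Step 2: aligning the earlier vertices.** For $b<a$, let $J_b$ consist of the confounders in $J$ whose first child is $b$. Let $D_b\subseteq J_b$ consist of those with no other child before $a$. Then $H_b=H_b^{a-1}\sqcup D_b$ and $f_b^{a-1}=\mathbb E_{D_b}f_b$. For $j\in[J_b]$ define
$$\varphi_{b,j}=\Lambda_b^{-1}\,\mathbb E'_{D_b}\big(\mathbf 1[h_{J_b}=j]\,f_b'\big),$$
which depends only on $x_{S_b}$. By (2),
$$N'(x)[j_1,\dots,j_{a-1}]=T_{a-1}(\varphi_{1,j_1},\dots,\varphi_{a-1,j_{a-1}}),\qquad\sum_j\varphi_{b,j}=\mathbb E_{D_b}f_b.\tag{5}$$

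We claim that
$$\varphi_{b,j}=\mathbb E_{D_b}(\gamma_{b,j}f_b),\tag{6}$$
where $\gamma_{b,j}$ is indexed by $[J\cap H_b]$ and depends only on $x_{A\cap\mathrm{pa}(b)}$. We use induction on $b$. If $J_b$ is empty, take $\gamma=1$.

Otherwise let $J_{<b}=\bigcup_{c<b}J_c$. Each $\gamma_{c,j}$ with $c<b$ involves only confounders in $J_{<b}$. So
$$\Gamma_{<b}\big[(j_c)_{c<b},\,h\big]=\prod_{c<b}\gamma_{c,j_c}[h]$$
is a square matrix indexed by $[J_{<b}]$, and it depends only on $x_A$.

Sum the first equation of (5) over $j_b,\dots,j_{a-1}$. The result lies in the column space of $\Gamma_{<b}$. By (4) and Lemma 5, it spans $\mathbb C^{[J_{<b}]}$ as $x$ varies with $x_A$ fixed. Thus $\Gamma_{<b}$ is invertible.

Now sum (5) over $j_{b+1},\dots,j_{a-1}$ only, apply $\Gamma_{<b}^{-1}$, and use (4). This gives (1) for $\varphi=\varphi_{b,j}$, with $h_{J_{<b}}$ held fixed in place of $h_F$. Summing over the coordinates in $H_b$ gives (1) with $F=J_{<b}\setminus H_b$.

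Take $D=D_b$ and $\Xi=J\setminus(F\cup D)$. A confounder in $\Xi$ either points to $b$ and to another vertex before $a$, or has its first child between $b$ and $a$. In both cases it has a loose child, by (N). The other hypotheses of Lemma 6 also follow from (N).

The lemma gives (6) with $\gamma_{b,j}$ depending on $x_{A\cap S_b}$. If $b\notin A$, this is the claim.

**Step 3: using the instruments.** If $b\in A$, then $b\to a$ is a bow, and we must show that $\gamma=\gamma_{b,j}$ does not depend on $x_b$. Fix the common parents of $a$ and $b$. By (3),
$$\mathbb E\big(\gamma(x_b)f_b(x)\big)=\mathbb E'\big(\mathbf 1[h_{J_b}=j]\,f'_b(x)\big)\tag{7}$$
for all test values of $x_b$ and of the instruments.

In the continuous case, (C) shows that at each real $x_b$ finitely many instrument values make (7) a nonsingular linear system for $\gamma(x_b)$. Its coefficients are continuous in $x_b$. So $\gamma$ extends continuously to $[0,1]$, and (7) holds there.

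Summing (7) over $x_b$ gives $w'(h_{J_b}=j)$, whatever the instrument values. By (C), the functional $g\mapsto\sum_{x_b}\mathbb E\big(\gamma(x_b)g(x_b)\big)$ is then constant on all arrays that sum to one over $x_b$. Since $w>0$, this forces $\gamma$ to be constant in $x_b$. The claim (6) follows.

**Step 4: the new matrices.** For $b<a$, define $\widetilde\Lambda_b$ by requiring
$$\mathbb E'_{D_b}\big(\mathbf 1[h_{J_b}=j]\,\widetilde\Lambda_bg\big)=\Lambda_b\,\mathbb E_{D_b}(\gamma_{b,j}\,g)\qquad\text{for all }j.\tag{8}$$
The left sides determine $\widetilde\Lambda_bg$, because the rival weights on $D_b$ are nonzero.

For $g=f_b(x)$, equation (8) is solved by $f_b'(x)$. These vectors $g$ span the whole space as $x_b$ varies, and neither $\Lambda_b$ nor $\gamma_{b,j}$ depends on $x_b$. So $\widetilde\Lambda_b$ is a well-defined linear map, depends only on $x_{\mathrm{pa}(b)}$, and takes $f_b$ to $f'_b$.

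Let $N(g)$ denote $N$ with arbitrary vectors $g_b$ in place of the tables. By (8) and (2),
$$N'(\widetilde\Lambda g)=\Gamma_{<a}N(g).$$
Taking $g_b=f_b(x)$ and comparing with (4) shows that $\Gamma_{<a}=G$. With $\widetilde\Lambda_a=G^{-\mathsf T}$, both equations of (2) now hold at $a$.

Finally, suppose $\widetilde\Lambda_bg_b=0$. Then $T_a$ vanishes for every choice of its other arguments. Every confounder in $H_b$ has another child, so taking those arguments to be indicators gives $g_b=0$. Hence $\widetilde\Lambda_b$ is invertible. This proves Proposition 7. ∎

### 3.3 Reading off interventions

Apply (2) at $t=n$, with $g_v=\mathbf 1$ for $v\in I$ and $g_v=f_v(x)$ otherwise. Since $\Lambda_v\mathbf 1=\mathbf 1$,
$$P'(x_{V\setminus I}\mid\mathrm{do}(x_I))=P(x_{V\setminus I}\mid\mathrm{do}(x_I)).\tag{9}$$
This holds at all test points, and hence everywhere by continuity.

## 4. Recovering pervasive confounders

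A pervasive confounder need not satisfy (N), and a prefix of the graph may reveal nothing about it. We therefore work from its maximal children. Sections 4.1 and 4.2 do not use the fact that the tables, or the weights of the pervasive confounders, sum to one.

### 4.1 Isolating a maximal vertex

Fix a window. The restriction of $P$ to it is a polynomial function, with rational coefficients, of $\omega$ and the table entries on the window. A *tangent vector* is an element of the image of the differential of this map at the true model. It has the form
$$\sum_v\langle\varphi_v(x_{S_v}),E_v(x)\rangle+\sum_{m=1}^p c_m\,\frac{\partial P(x)}{\partial\omega_m}.$$

The image of the differential at a rival also consists of tangent vectors. Indeed, the true parameters are algebraically independent. By generic smoothness, $P$ is a smooth point of the closure of the image, and the true differential is onto the tangent space there. The rival's differential maps into that same space.

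**Lemma 8 (Slices).** *Let $a$ be maximal and let $s$ be an assignment to $S_a$. If a tangent vector vanishes outside the slice $\{x_{S_a}=s\}$, then on that slice it is a linear combination of the coordinates of $E_a$.*

*Proof.* Every confounder of $a$ has another child that is not nested in $a$, by (N) or by pervasiveness. So Lemma 5 applies to $E_a$. Fix assignments $r_1,\dots,r_K$ to $V\setminus S_a$ that pairwise differ in every coordinate, and let $r_0$ be arbitrary.

Restrict tangent vectors to the points $(s',r_i)$. This gives one block of $K+1$ numbers for each assignment $s'$ to $S_a$. Reduce each block modulo the coordinates of $E_a$, so that variations of $f_a$ map to zero. No other family contains $S_a$, so the image has dimension at most
$$nK(K+1)\,q_0^{|S_a|-1}+p<q_0^{|S_a|}.$$

Hence for some $s'$ the image contains no nonzero vector supported on block $s'$. Permuting the values of a variable permutes the algebraically independent table entries, and so preserves all ranks. The same is therefore true for every $s'$, and in particular for $s$.

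Thus the given vector agrees with a combination of the coordinates of $E_a$ at the points $(s,r_0),\dots,(s,r_K)$. The last $K$ points determine the combination, and $r_0$ was arbitrary. ∎

Varying one entry of $f'_a$ gives a tangent vector supported on one slice. So for each maximal $a$ there are matrices $G_a$ with
$$E'_a(x)=G_a(x_{S_a})E_a(x),\qquad\text{and hence}\qquad f_a(x)=G_a(x_{S_a})^{\mathsf T}f'_a(x).\tag{10}$$

### 4.2 Recovering one confounder

**Proposition 9.** *For each pervasive $u$ there is a permutation $\pi$ such that $P'(x,h_u=j)=P(x,h_u=\pi(j))$ at every test point.*

*Proof.* Work on a window and fix $j$. For $b\in M(u)$ put $\varphi_b=G_b^{\mathsf T}\big(\mathbf 1[h_u=j]f_b'\big)$. By (10), for any distinct $a,b\in M(u)$,
$$P'(x,h_u=j)=\langle\varphi_b,E_b\rangle=\langle\varphi_a,E_a\rangle.\tag{11}$$

*Aligning $a$ and $b$.* Let $\partial$ be the partial derivative with respect to one entry $f_a(s)[i]$. It is a derivation of the field generated by the true parameters, and in characteristic zero it extends to a derivation of $\mathbb C$.

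Let $E_a^{\varphi}$ be $E_a$ with $f_b$ replaced by $\varphi_b$. Applying $\partial$ to the second equality in (11) gives
$$\mathbf 1[x_{S_a}=s]\;E_a^{\varphi}(x)[i]=\langle\partial\varphi_a,E_a\rangle-\langle\partial\varphi_b,E_b\rangle .$$
The right side is a tangent vector. By Lemma 8, each coordinate of $E^\varphi_a$ is a combination of the coordinates of $E_a$, with coefficients depending only on $x_{S_a}$.

Apply Lemma 6 with $\mathcal N=V\setminus\{a\}$, $A=S_a$, $J=H_a$ and $F=H_a\setminus H_b$. Let $D$ consist of the confounders whose only children are $a$ and $b$. Every other shared confounder has a loose child: any third child if it is local, and a third maximal child if it is pervasive. The remaining hypotheses hold by the first sentence of the proof of Lemma 8.

Using the lemma once for each value of the $D$-coordinates of $\varphi_b$, we obtain
$$\varphi_b=\Gamma_a(x_{S_a\cap S_b})\,f_b .$$
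The matrix $\Gamma_a$ acts only on the tensor factors in $H_a\cap H_b$, and it is diagonal in $u$.

*The matrices agree.* Fix $b$, and let $a,c$ be two other vertices of $M(u)$. Then $(\Gamma_a-\Gamma_c)f_b=0$ at every assignment to $S_b$. View this as a linear system in the entries of $\Gamma_a$ and $\Gamma_c$. There are at most $2K^2q_0^{|S_b|-1}$ unknowns.

Suppose some solution had $\Gamma_a\ne\Gamma_c$ at some assignment. By the symmetry used in Lemma 8, every assignment would have such a solution. A general linear combination of these would have $\Gamma_a\neq\Gamma_c$ everywhere. But by Lemma 4, at some assignment $f_b$ is algebraically independent over the entries of that solution, a contradiction.

So all the $\Gamma_a$ coincide. Their common value depends only on variables that lie in every family of $M(u)$, and acts only on confounders that point to all of $M(u)$. By pervasiveness it is multiplication by a fixed function $\gamma_j(h_u)$.

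*The functions $\gamma_j$ are indicators.* The matrices $G_b(s)$ are determined by $E_b$ and $E'_b$ at points $(s,r_1),\dots,(s,r_K)$ chosen as in Lemma 8. So these matrices and the $\gamma_j$ all lie in a field generated over $\mathbb Q(\omega)$ by at most $2nK^2q_0^{|S_b|-1}+p+K^2$ numbers. By Lemma 4, some $f_b(s)$ is algebraically independent over that field.

At this $s$, (10) forces $G_b$ to be invertible. The equation $\varphi_b=\gamma_jf_b$ then becomes an identity of matrices:
$$G_b^{\mathsf T}\,\mathrm{diag}(\mathbf 1[h_u=j])\,G_b^{-\mathsf T}=\mathrm{diag}(\gamma_j).$$
So the $\gamma_j$ are $k_u$ nonzero indicator functions with disjoint supports on a set of size $k_u$. Each is therefore the indicator of a single state $\pi(j)$, and (11) proves the proposition on the window.

At any one test point, different hidden states contribute different monomials in the table entries. By (G),
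$$P(x,h\in\mathcal H_1)=P(x,h\in\mathcal H_2)\quad\text{only if}\quad\mathcal H_1=\mathcal H_2.\tag{12}$$
Any two test points lie in a common window, so $\pi$ is the same at all of them. ∎

### 4.3 Combining the confounders

Relabel the rival so that every permutation in Proposition 9 is the identity. We show that $P'(x,h_W)=P(x,h_W)$ for each set $W$ of pervasive confounders, by induction on $|W|$.

Fix $h_W$ and a pervasive $u\notin W$. Restrict the weights and tables of both models to $h_W$. The restricted models have the same unnormalized observed distribution, and they satisfy everything used in Sections 4.1 and 4.2. So
$$P'(x,h_W,h_u=j)=P\big(x,h_W,h_u=\pi_{h_W}(j)\big)$$
for some permutation $\pi_{h_W}$. Summing over $h_W$ and using (12) shows that every $\pi_{h_W}$ is the identity.

Now let $W$ contain all the pervasive confounders. Their joint law with the observed variables is identified. For each $h_W$, the two conditional models have only local confounders and the same observed distribution. By (9) they have the same interventional distributions. Averaging over $h_W$ proves the positive halves of Theorems 1 and 2.

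*Proof of Corollary 3.* Take a generic model. An automorphism of $\mathbb C$ that fixes every $P(x)$ sends the model to a complex rival, and so fixes every interventional probability. Each such probability therefore lies in the field $\mathbb Q(P)$. Clearing denominators gives a polynomial identity at an algebraically independent point, and hence at all parameter values. ∎

## 5. Bows without enough instruments

Let $b\to a$ be a bow whose confounder $u$ has no other children. Let $r$ range over the joint states of the other confounders of $b$. Suppressing all arguments except the state of $u$, define
$$\bar f_b=\sum_iw_u(i)f_b[i],\qquad d=f_a[1]-f_a[2],\qquad e=(1,-1,0,\dots,0).$$

We need a nonzero function $\kappa$ of $x_b$ and the common parents of $a$ and $b$ such that
$$\sum_{x_b}\kappa\,\bar f_b=0\qquad\text{for all }x_{\mathrm{pa}(b)}\text{ and all }r.\tag{13}$$

In the finite case, support $\kappa$ on one value of the common parents. Then (13) has $q_b$ unknowns and at most $\frac K2\prod_{z\in Z}q_z$ equations. It has a nonzero solution when the ratio is at most $1/K$.

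In the continuous case, suppose the bow has no instrument, so that $\kappa$ may depend on all of $x_{\mathrm{pa}(b)}$. By (G), the functions $x_b\mapsto\bar f_b$, one for each $r$, are linearly independent near any test value of $x_{\mathrm{pa}(b)}$. Take a continuous function outside their span at that value. Project it onto their orthogonal complement in $L^2[0,1]$, and multiply by a bump function of $x_{\mathrm{pa}(b)}$. This gives a continuous $\kappa$.

Now set
$$f_b'[i]=f_b[i]+\varepsilon\kappa\,\frac{e_i}{w_u(i)}\,\bar f_b,\qquad f'_a[i]=f_a[i]-\varepsilon\kappa\,d .$$
These tables have the required arguments, sum to one, and are positive for small $\varepsilon$. Since $\sum_ie_i=0$,
$$\sum_iw_u(i)f_b'[i]f_a'[i]=\sum_iw_u(i)f_b[i]f_a[i]-\varepsilon\kappa d\,\bar f_b+\varepsilon\kappa\bar f_b\,d=\sum_iw_u(i)f_b[i]f_a[i].$$
So $P$ is unchanged. However, $P(x_a\mid\mathrm{do}(x_{\mathrm{pa}(a)}))$ changes by $-\varepsilon\kappa\,\mathbb Ed$. By (G), this is nonzero at every test point where $\kappa\neq0$. This completes the proofs of Theorems 1 and 2. ∎

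## 6. Conclusion

With finite pairwise and pervasive confounders and continuous observations, the only generic obstruction to identifying all causal effects is a bow without an instrument. Chains of confounders, global confounders, and dependence among the pervasive confounders create no further obstruction.

These are identifiability results. Unlike Gordon et al. (2023), we give no algorithm with an error analysis and do not treat binary observables. The rival must also respect the true cardinalities.

Several questions remain open. For ratios between $1/K$ and $K$ we do not know the exact threshold. For confounders with three or more children our conditions are sufficient only. Finally, when some bow lacks an instrument, we do not characterize which individual effects remain identified.

## Appendix A. Analyzing alignment

We prove Lemma 6. Fix $x_{A\cap B}$. Write $y$, $z$ and $r$ for assignments to $A\setminus B$, to $B\setminus A$, and to the remaining variables. Tables that are both $A$-fixed and $B$-fixed are now positive constants. Let $\mathbb F_0$ be the field generated by them and by $\omega$.

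Divide the other vectors $f_v(x)$ into three lists:

- $\alpha$, for vertices that are $A$-fixed only, which depends on $y$;
- $\beta$, for vertices that are $B$-fixed only, which depends on $z$ and includes $f_b$;
- $\xi$, for the loose vertices.

Let $O=H_b\setminus J$. For $i\in[F]$, $\sigma\in[\Xi]$ and $l\in[O]$, put
$$R[i,\sigma,l]=\sum_{h:\;h_F=i,\;h_\Xi=\sigma,\;h_O=l}w(h)\prod_{v\in\mathcal N\setminus\{b\}}f_v[h].$$
This is a nonzero polynomial in $(\alpha,\beta,\xi)$, and it does not involve $f_b$. With $\delta$ ranging over $[D]$, equation (1) reads
$$\sum_{\sigma,l}R[i,\sigma,l]\,\varphi[\sigma,l]=\sum_{i',\sigma,\delta,l}G_i[i',\sigma,\delta]\,R[i',\sigma,l]\,w(\delta)\,f_b[\sigma,\delta,l].\tag{14}$$
Here $\varphi$ and $f_b$ ignore the coordinates of $\sigma$ outside $H_b$. The unknown $G(y)$ has at most $K^2$ entries, and $\varphi(z)$ has at most $K$.

### A.1 From points to indeterminates

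Let $M_1=K^3+2K+1$ and $M_2=K^2M_1+1$, so that $M_1M_2\le3K^8$. Within a window, choose $M_1$ assignments $y$, $M_2$ assignments $z$, and one assignment $r$ for each pair $(y,z)$. Choose them so that any two of the same kind differ in every coordinate. If one of these sets of variables is empty, use copies of the empty assignment.

The family of a loose vertex contains an $r$-variable, or else both a $y$-variable and a $z$-variable. So the tuples $\alpha(y)$, $\beta(z)$ and $\xi(y,z)$ consist of distinct table entries. By (G) they are jointly algebraically independent over $\mathbb F_0$. We apply Lemma 4 three times.

*First,* let $\mathbb F_1$ be generated over $\mathbb F_0$ by all the $\alpha(y)$ and $G(y)$. Since $M_2>K^2M_1$, there is a $z^*$ for which $\beta^*=\beta(z^*)$ and all the $\xi(y,z^*)$ are jointly independent over $\mathbb F_1$.

*Second,* adjoin $\beta^*$ and $\varphi(z^*)$. For all but $K$ of the $y$, the tuple $\xi(y,z^*)$ remains independent. Call these $y$ *good*. For good $y$, equation (14) at $(y,z^*)$ holds identically in $\xi$.

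Choose a set $Y_0$ of $K$ good assignments. Let $\mathbb F_2$ be generated over $\mathbb F_0$ by $\alpha(y)$ and $G(y)$ for $y\in Y_0$. Comparing coefficients of monomials in $\xi$, for $y\in Y_0$, gives a linear system for $\varphi(z^*)$ over $\mathbb F_2(\beta^*)$. Its solution is unique, by Lemma 5 applied to $N_{\mathcal N\setminus\{b\},\,H_b\setminus D}$ with $x_B$ fixed. So $\varphi(z^*)=\Phi(\beta^*)$ for a rational map $\Phi$ over $\mathbb F_2$. As $\beta^*$ is independent over $\mathbb F_1$, we conclude:

**(∗)** For each good $y$, equation (14) holds identically in $\beta$ and $\xi$ when $\alpha=\alpha(y)$, $G=G(y)$ and $\varphi=\Phi(\beta)$.

*Third,* more than $K^3$ good assignments lie outside $Y_0$. So for one of them, $y^*$, the tuple $\alpha(y^*)$ is independent over $\mathbb F_2$. Statement (∗) is a linear system for $G(y^*)$ over $\mathbb F_2(\alpha(y^*))$. It is solvable, so it has a solution over that field.

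Hence there is a rational map $\mathsf G$ over $\mathbb F_2$ such that (14) holds identically in $\alpha,\beta,\xi$, with $G=\mathsf G(\alpha)$ and $\varphi=\Phi(\beta)$.

### A.2 Solving the identity

For each $u\in\Xi$, multiply the table of a loose child by $\mathbf 1[h_u=\sigma_u]$. This changes neither $\mathsf G$ nor $\Phi$. So (14) holds for each $\sigma$ separately. Fix $\sigma$ and drop it from the notation.

Introduce new indeterminates $s_{u,m}$ for $u\in F$ and $t_{u,m}$ for $u\in O$, where $m$ ranges over the states of $u$. For each $u\in F$, multiply the table of a child that is not $A$-fixed by $s_{u,h_u}$. For each $u\in O$, multiply the table of a child that is not $B$-fixed by $t_{u,h_u}$.

The first operation leaves $\alpha$ and $f_b$ unchanged, and the second leaves $\beta$ unchanged. Write $\alpha^t$ and $\beta^s$ for the new lists, and put $s_i=\prod_us_{u,i_u}$ and $t_l=\prod_ut_{u,l_u}$. The identity becomes
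$$s_i\sum_lt_l\,R[i,l]\,\Phi(\beta^s)[l]=\sum_{i',\delta,l}s_{i'}\,t_l\,R[i',l]\;\mathsf G_i(\alpha^t)[i',\delta]\;w(\delta)f_b[\delta,l].\tag{15}$$

Let $\mathbb K=\mathbb F_2(\alpha,\beta,\xi)$. We use the following observation twice. If multiplication by $g\in\mathbb K(t)$ preserves a nonzero finite-dimensional $\mathbb K$-space of polynomials, then $g$ is algebraic over $\mathbb K$, and so lies in $\mathbb K$.

Differentiate (15) with respect to $f_b[\delta,l]$. As a function of $t$, the left side stays in the span of the monomials $t_{l'}$. The right side becomes
$$t_l\,w(\delta)\sum_{i'}s_{i'}R[i',l]\;\mathsf G_i(\alpha^t)[i',\delta].$$
The $s_{i'}$ are linearly independent and each $R[i',l]$ is nonzero. So $t_l\,\mathsf G_i(\alpha^t)[i',\delta]$ lies in the $\mathbb K$-span of the $t_{l'}$, for every $l$. By the observation, $\mathsf G_i(\alpha^t)[i',\delta]$ does not depend on $t$.

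We may now compare coefficients of $t_l$ in (15). This shows that $s_i\,\Phi(\beta^s)[l]$ lies in the $\mathbb K$-span of the $s_{i'}$, for every $i$. By the observation again, $\Phi(\beta^s)[l]$ does not depend on $s$. Comparing coefficients of $s_it_l$ and cancelling $R[i,l]$ gives
$$\Phi(\beta)[l]=\sum_\delta w(\delta)\,\mathsf G_i(\alpha)[i,\delta]\,f_b[\delta,l].$$

Fix $i$ and the coordinates of $\sigma$ outside $H_b$. Substitute for $\alpha$ any numerical value at which $\mathsf G$ is defined. We obtain $\Phi(\beta)=\mathbb E_D(\gamma f_b)$ for a constant vector $\gamma$ indexed by $[J\cap H_b]$.

### A.3 Returning to points

Let $z$ be arbitrary. Since $\Phi$ is a polynomial, (∗) can be evaluated at the actual table entries of $(y,z,r)$, for $y\in Y_0$ and any $r$. Subtract the result from (1) and sum over $i$:
$$\big\langle\varphi(z)-\Phi(\beta(z)),\;N_{\mathcal N\setminus\{b\},\,H_b\setminus D}(y,z,r)\big\rangle=0 .$$
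Pair the $K$ elements of $Y_0$ with assignments $r$ that pairwise differ in every coordinate. Lemma 5 then gives $\varphi(z)=\Phi(\beta(z))$. ∎

## Appendix B. Properties of generic models

**Finite alphabets.** A window omits at least one value of each variable. Its table entries can therefore be completed to a system of free parameters, which gives (G).

For (C), the arrays for distinct instrument values are algebraically independent points of an affine space of dimension at most $K(q_b-1)$. There are at least $Kq_b$ of them, so they span it affinely.

**Continuous variables.** The positive continuous tables form an open subset of a closed affine subspace of a Banach space, and hence a Baire space. We call tables generic if they satisfy (G), and satisfy (C) for every bow that has an instrument. We show that each property is a countable intersection of open dense conditions.

For (G), there are countably many nonzero polynomials over $\mathbb Q(\omega)$ in the entries at rational points. The nonvanishing of each is an open condition. It is dense because finitely many entries can be perturbed independently without changing the integrals.

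For (C), fix a bow, rational values of the common parents, an array $g$ from a countable dense set, and a rational $\varepsilon>0$. Write $f(z)$ for the array at instrument value $z$. The condition that some finite affine combination of the $f(z)$, with $z$ rational, lies within $\varepsilon$ of $g$ is open.

To see that it is dense, take distinct nearby rational points $z_0,z_1$ and a small $\eta>0$. Using a bump function of the parents, modify the table near $z_1$ so that
$$f(z_1)=f(z_0)+\eta\,\big(g-f(z_0)\big),$$
leaving $f(z_0)$ unchanged. This perturbation can be made arbitrarily small, and it makes $g$ an affine combination of $f(z_0)$ and $f(z_1)$. ∎
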